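# Which transport maps can projection pursuit produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much the choice of projection directions matters in projection-based estimation of optimal transport maps (OTM). Such methods repeatedly match one projection of the source to the same projection of the target, so the directions are their only degree of freedom. We show that this freedom alone can produce every matching. For two generic samples in dimension $d\ge2$, each of the $n!$ matchings, including the optimal one, is the exact output of some finite sequence of directions. For two Gaussians with different covariances, so is each orientation-preserving linear transport map. If the Gaussian target is not isotropic, then no continuous discrepancy is non-increasing along all steps.

We also find the sharp worst-case error of $K$ steps between Gaussians at distance $\varepsilon$. It grows as $\varepsilon^2\sqrt K$, and for anisotropic targets it jumps from order $\varepsilon$ to order one at $K\asymp\varepsilon^{-2}$. For nearby Gaussians, the SAVE rule converges geometrically with an error of order at most $\varepsilon^2$, and this order is attained.

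## 1 Introduction

Optimal transport maps are used in generative modeling, color transfer and domain adaptation. They are expensive to compute in several dimensions, while in one dimension sorting suffices. Projection-based methods exploit this contrast. They pick a direction, move the source along it until its projection agrees with that of the target, and repeat. Pitié et al. [12] choose the directions at random. The projection pursuit Monge map (PPMM) of Meng et al. [11] chooses them by sliced average variance estimation (SAVE) and takes the composed map as an estimator of the OTM.

Most of the existing theory concerns random or averaged directions. For a standard Gaussian target, every step decreases the relative entropy [4, 12]. Cozzi and Santambrogio [5] use entropy to prove convergence of the averaged flow, and they point out that their argument does not extend to anisotropic Gaussians. They also show that the limit of that flow need not be the OTM. Li and Moosmüller [10] analyze random directions with decreasing step sizes. For that scheme, Thurin et al. [14] prove almost sure convergence between Gaussians and obtain rates for isotropic targets. Ito and Dong [8] use sliced maps as feedback controls for steering a Gaussian distribution.

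PPMM turns the direction into a design variable, which raises a different question. *As the directions range over all possible choices, which maps can the iteration output?* The answer decides whether a sufficiently good rule could find the OTM, and whether one-dimensional optimality guarantees anything by itself. To our knowledge, this question has not been studied.

**An illustrative example.** Take the target $\{\pm(1,0)\}$ and the source $\{\pm(1,\delta)\}$, with $\delta>0$ tiny. Along the direction $(\sin\varphi,-\cos\varphi)$ with $\varphi=\delta/2$, sorting assigns each source point to the distant target. That step hardly moves the points. Now increase $\varphi$ by ten percent at a time. Each step preserves the assignment made by the previous one, and the points are dragged away from their nearby targets. Further steps complete the exchange. Thus a nearly solved problem can end in its worst matching, although every step is a one-dimensional OTM to the true target.

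**Our contributions.** We determine all exact outputs of the iteration, both for samples (Theorem 1) and for Gaussians (Theorem 2). We deduce that the step-by-step entropy argument has no continuous substitute for any anisotropic Gaussian target (Corollary 1). We then find the order of the largest error that $K$ steps can accumulate (Theorem 3), and we place the SAVE rule on this scale (Theorem 4).

The closest work to Theorem 2 is that of Abdelgalil and Georgiou [1], who treat the holonomy of Gaussian transport as a controllability problem. See also Ballantine's factorizations into positive definite matrices [3]. In those works the intermediate covariances can be chosen freely. Here the target is fixed, and it dictates both the sign and the length of every step. Dragging a vector by slowly turning projections is a known device [2, 9]. The alternative between an entropy and unrestricted accessibility goes back to Carathéodory's thermodynamics.

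## 2 Problem setup and methodology

**Optimal transport map.** Let $p_X$ and $p_Y$ be distributions on $\mathbb R^d$, where $d\ge2$ throughout. We write $\phi^*$ for the OTM under quadratic cost and $W_2$ for the Wasserstein distance. For a unit vector $\xi$, let $P_\xi=\xi\xi^\top$ and $Q_\xi=I-P_\xi$. Matrix norms and inner products are Frobenius. A matrix is *scalar* if it is a multiple of $I$.

**Projection pursuit with free directions.** We study the iteration of [11] with its direction rule left open.

> **Algorithm 1.** Set $\phi^{(0)}=\mathrm{id}$. For $k=0,\dots,K-1$:
>
> (a) choose a unit vector $\xi$;
>
> (b) find the monotone map $f$ from the law of $\xi^\top\phi^{(k)}(X)$ to the law of $\xi^\top Y$;
>
> (c) set $\phi^{(k+1)}=Q_\xi\phi^{(k)}+f(\xi^\top\phi^{(k)})\,\xi$.

Let $p_k$ be the law of $\phi^{(k)}(X)$. We call $\phi^{(K)}$ an *exact output* if $p_K=p_Y$. For two samples of size $n$, step (b) is sorting. In that case we allow only directions along which neither the current points nor the targets have ties.

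**The Gaussian iteration.** Let $p_Y=\mathcal N(0,B)$, and let the current law be $\mathcal N(0,A)$. All covariances are positive definite. A step applies the linear map

$$
I+(\lambda-1)P_\xi,\qquad \lambda=\big(\xi^\top B\xi\,/\,\xi^\top A\xi\big)^{1/2}. \tag{1}
$$

The OTM from $\mathcal N(0,A)$ to $p_Y$ is the unique positive definite matrix $M$ with $MAM=B$.

**Steering by nearly matched directions.** Suppose that $A-B$ is indefinite, meaning that it has eigenvalues of both signs. Along some directions the two variances then agree, and a step does nothing. Tilting such a direction produces a small expansion or a small contraction, according to the sign of the tilt. These least informative directions make the iteration reversible to first order, which allows us to use geometric control theory.

## 3 Theoretical results

**Outputs for two samples.** Let $x_1,\dots,x_n$ be the source points and $y_1,\dots,y_n$ the targets, with $n\ge2$. Rescale so that their union has diameter one.

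**Assumption 1.**

(a) The $x_i$ are distinct. The differences $y_a-y_b$, $a<b$, have length at least $\eta>0$, and each is at distance at least $\eta$ from the line spanned by any other.

(b) The source is not a translate of the target. Equivalently,
$$\beta:=\min_\pi\max_{i,j}\|(x_i-x_j)-(y_{\pi(i)}-y_{\pi(j)})\|>0,$$
where $\pi$ ranges over permutations.

**Theorem 1.** *Under Assumption 1, for every permutation $\pi$ there is a sequence of*
$$K\le C_d\big\{n^9\eta^{-4}\log(n/\eta)+\log(2/\beta)\big\}$$
*directions such that $\phi^{(K)}(x_i)=y_{\pi(i)}$ for all $i$.*

In particular, some direction sequence returns the empirical OTM exactly, and another returns the most expensive matching. Condition (b) is necessary, since a translate of the target is only ever translated.

Independent samples from two densities satisfy Assumption 1 almost surely. If the densities are bounded and compactly supported, a union bound shows that $1/\eta$ and $1/\beta$ are at most polynomial in $n$ with probability tending to one. The same then holds for $K$.

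**Outputs for two Gaussians.** In the rest of this section, $p_X=\mathcal N(0,A_0)$ and $p_Y=\mathcal N(0,B)$.

**Theorem 2.** *Suppose that $A_0\ne B$.*

*(a) The exact outputs are precisely the matrices $L$ with $LA_0L^\top=B$ and $\det L>0$.*

*(b) If $B$ is not scalar, then every $L$ with $\det L>0$ and $LA_0L^\top-B$ indefinite equals $\phi^{(K)}$ for some finite sequence of directions.*

After any step, $A-B$ cannot be definite, because one projection has just been matched. Part (b) says that, up to closure, this is the only constraint on the covariance. A source arbitrarily close to the target can therefore be driven arbitrarily far from it.

**Corollary 1.** *Let $B$ be non-scalar, and let $\Phi$ be a continuous function of the covariance that no step increases. Then $\Phi(A)=\Phi(B)$ whenever $A-B$ is not definite. Consequently, a continuous discrepancy that vanishes only at $B$ and never increases exists if and only if $B$ is scalar.*

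**Sharp growth of the error.** Let $\sigma^2$ be the smallest eigenvalue of $B$. Define $\mathcal E(\varepsilon,K)$ as the supremum of $\|\phi-\phi^*\|_{L^2(p_X)}$ over all centered Gaussian sources with $W_2(p_X,p_Y)\le\varepsilon$ and all exact outputs $\phi$ of at most $K$ steps.

**Theorem 3.** *(a) Let $W_2(p_X,p_Y)\le\varepsilon\le\sigma/8$. If $K\le\sigma^2/(8\varepsilon^2)$, or if $B$ is scalar, then every sequence of directions satisfies*
$$\|\phi^{(K)}-\phi^*\|_{L^2(p_X)}\le W_2(p_K,p_Y)+48\,\varepsilon^2\sqrt K/\sigma .$$

*(b) There are $c,C>0$ such that, for $0<\varepsilon\le c$ and $K\ge C$,*
$$
\mathcal E(\varepsilon,K)\asymp
\begin{cases}
\min\{1,\varepsilon^2\sqrt K\}, & B\text{ scalar},\\
\varepsilon^2\sqrt K, & B\text{ non-scalar and }K\le c\,\varepsilon^{-2},\\
1, & B\text{ non-scalar and }K\ge C\varepsilon^{-2}.
\end{cases}
$$
*All constants in (b) depend only on $B$.*

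Part (a) is free of the dimension and of the direction rule: between nearby Gaussians, any rule that converges quickly returns nearly the OTM. By part (b), an error of order one requires $\Theta(\varepsilon^{-4})$ steps for an isotropic target, but only $\Theta(\varepsilon^{-2})$ steps for every other Gaussian target.

**Accuracy of the SAVE rule.** Let $r=\operatorname{tr}B/\sigma^2$, which is at most $d$ times the condition number of $B$.

**Theorem 4.** *Choose the directions by the SAVE rule of [11], applied to the population covariances. If $\varepsilon=W_2(p_X,p_Y)\le\sigma/(8\sqrt r)$, then*
$$W_2^2(p_k,p_Y)\le\Big(1-\frac1{8r}\Big)^k\varepsilon^2 ,$$
*and $\phi^{(k)}$ converges to a transport map $\phi^{(\infty)}$ with*
$$\|\phi^{(\infty)}-\phi^*\|_{L^2(p_X)}\le64\sqrt r\,\varepsilon^2/\sigma .$$
*There are a fixed target in $\mathbb R^2$ and sources with $\varepsilon\to0$ for which this error is at least $c\,\varepsilon^2$, with $c>0$.*

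For well-conditioned targets, this gives a local proof of the linear dependence on $d$ observed in [11]. It also shows that the population limit of PPMM need not be the OTM, even between Gaussians.

## 4 Extensions

First, Theorem 2(a) holds for unequal means, with affine maps in place of linear ones. Each step multiplies the difference of the means by $Q_\xi$, and our construction ends with $d$ orthogonal directions. Second, Theorems 2–4 hold for linear images of any one spherically symmetric density with finite variance, because the steps and the OTM are then the same matrices.

The directions in Theorems 1 and 2 are constructed from the desired output, so they do not give a faster assignment solver. The lower bounds in Theorem 3 concern the worst directions, not typical random ones. We have not optimized the exponents in Theorem 1, and we do not know whether the SAVE rule converges for every pair of Gaussians.

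## A Appendix

### A.1 Proof of Theorem 1

Constants in this subsection depend only on $d$. Put $\operatorname{gap}(\xi)=\min_{a\ne b}|\xi^\top(y_a-y_b)|$. In dimension at least two, a uniform unit vector satisfies $\Pr(|\xi^\top v|<t\|v\|)\le Ct$. Hence, for small $c$, union bounds show that $g=c\eta/n^2\le\eta$ has the following two properties.

- **(G1)** A uniform direction has gap at least $g$ with probability at least $1-1/(10d)$.
- **(G2)** For each difference $\Delta=y_a-y_b$ there is a unit vector $\zeta\perp\Delta$ with $|\zeta^\top\Delta'|\ge g$ for all differences $\Delta'\ne\pm\Delta$.

For $d=2$, (G2) follows directly from Assumption 1. Set $\delta=g/100$.

An *assignment* pairs each target $y_a$ with one current point. The *residual* $D_a$ is that point minus $y_a$. If the current points are strictly ordered along $\xi$ as their assigned targets are, then the step replaces each $D_a$ by $Q_\xi D_a$. This happens in particular when $\max_a|\xi^\top D_a|<\operatorname{gap}(\xi)/2$.

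**Lemma 1 (shrinking).** *Suppose that all residuals are orthogonal to $\xi$, that $\delta<\max\|D_a\|\le2$, and that $\operatorname{gap}(\xi)\ge\gamma>0$. Then $O(\gamma^{-2}\log(1/\delta))$ steps multiply all residuals by a common positive factor, after which $\max\|D_a\|\in[\delta/2,\delta]$.*

*Proof.* Let $\alpha=\gamma/10$. For a unit vector $e\perp\xi$, take a step along $\xi\cos\alpha+e\sin\alpha$ and then a step along $\xi$. At both steps the gap is at least $0.9\gamma$ and the projected residuals are at most $2\alpha$ in absolute value, so the assignment is kept. Together the two steps multiply the $e$-component of each residual by $\cos^2\alpha$ and preserve the other components. Running $e$ through an orthonormal basis of $\xi^\perp$ multiplies every residual by $\cos^2\alpha$. Repeat until the largest norm is at most $\delta$. ∎

**Lemma 2 (exchange).** *Suppose that all residuals have norm at most $\delta$ and that $v=D_a-D_b\ne0$. Then $O(g^{-4}\log(1/\delta)+\log(1/\|v\|))$ steps exchange the points assigned to $y_a$ and $y_b$ and preserve the other assignments. Afterwards all residuals have norm at most $\delta$, and $\|D_a-D_j\|\ge\delta/4$ for every $j\ne a$.*

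*Proof.* Write $\Delta=y_a-y_b=\ell e$, with $\|e\|=1$ and $g\le\ell\le1$. Take $\zeta$ from (G2).

For any unit vectors $\zeta$ and $v'$, the polynomial $\theta\mapsto\zeta^\top Q_\theta v'$ does not vanish identically on the sphere. By compactness in $(\zeta,v')$, its absolute value exceeds a constant $c>0$ with probability at least $1/2$. By (G1), we can therefore take one step with gap at least $g$ after which, for a suitable sign of $\zeta$,
$$u:=-\zeta^\top(D_a-D_b)\in[c\|v\|,\,2\delta].$$

Let $\xi(\varphi)=\zeta\cos\varphi+e\sin\varphi$. Take steps at the angles $\varphi_j=1.1^ju/2$, $j=0,\dots,J$, where $\varphi_J\in(g/22,g/20]$. At each of these angles, every target difference other than $\pm\Delta$ has projection at least $0.95g$ in absolute value.

At $\varphi_0$, the projection of $\Delta$ is positive. The corresponding difference of current points has projection $\ell\sin\varphi_0-u\cos\varphi_0<0$. All other pairs keep their order, since $2\delta<0.95g$. Sorting therefore exchanges exactly the two assignments. The new residuals at $a$ and $b$ are $Q_{\xi(\varphi_0)}(D_b-\Delta)$ and $Q_{\xi(\varphi_0)}(D_a+\Delta)$. Their difference has norm at most $3\ell$, and every residual has norm at most $2$.

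Before the step at $\varphi_{j+1}$, all residuals are orthogonal to $\xi(\varphi_j)$. For the pair $a,b$, the projected difference of residuals is thus at most $0.3\ell\varphi_j<\ell\sin\varphi_{j+1}$. For any other pair it is at most $0.4\varphi_j<0.95g$. By induction, the new assignment is kept through $\varphi_J$.

Let $z=-Q_{\xi(\varphi_J)}\cdots Q_{\xi(\varphi_0)}\Delta$. Then
$$\|z\|=\ell\cos\varphi_0\prod_{j<J}\cos(\varphi_{j+1}-\varphi_j)\ge\ell\cos\varphi_J\ge99\delta .$$
Now $D_a$ is within $\delta$ of $z$, $D_b$ is within $\delta$ of $-z$, and the other residuals are within $\delta$ of zero. Hence $\|D_a-D_j\|\ge\frac12\max_i\|D_i\|$ for all $j\ne a$. Since $\operatorname{gap}(\xi(\varphi_J))\ge g^2/25$, Lemma 1 finishes the proof. ∎

**Proof of Theorem 1.** By (G1) and a union bound, there is a first direction $\xi$ without ties such that $\operatorname{gap}(\xi)\ge g$ and $\|Q_\xi v\|\ge c\|v\|/n^4$ for all vectors $v=(x_i-x_j)-(y_a-y_b)$. Take this step, and apply Lemma 1 if necessary. All residuals now have norm at most $\delta$, and some pair satisfies $\|D_a-D_b\|\ge c'\delta\beta/n^4$.

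Apply Lemma 2 to this pair. Its conclusion lets us exchange $a$ with any other index, as often as we like. Every permutation is a product of at most $3n$ transpositions containing $a$, so we can reach the assignment $\pi$.

Finally, by (G1) there is an orthonormal basis all of whose vectors have gap at least $g$. The $d$ steps along this basis annihilate every residual. Adding the step counts gives the bound. ∎

### A.2 Proof of Theorem 2 and Corollary 1

We record the iteration by $G_k=\phi^{(k)}A_0^{1/2}$. A *state* is a matrix $G$ with positive determinant, and we write $A=GG^\top$ and $E=A-B$. Put
$$\mathcal M=\{H:HH^\top=B,\ \det H>0\},\qquad \Pi(G)=MG\in\mathcal M,$$
where $M$ is the OTM from $\mathcal N(0,A)$ to $p_Y$. The map $\Pi$ is smooth, and $\Pi(GU)=\Pi(G)U$ for $U\in SO(d)$. It therefore maps each set $G\cdot SO(d)$ diffeomorphically onto $\mathcal M$.

Let $\Omega$ be the open set of states with $E$ indefinite. It consists of the matrices $B^{1/2}U\Lambda U'$, where $U,U'\in SO(d)$ and $\Lambda$ is positive diagonal with $\Lambda_{11}>1>\Lambda_{dd}$. Hence $\Omega$ is connected.

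**Lemma 3.** *From any state $G$, one can reach $\Pi(G)$ in $d$ steps. If $A\ne B$, one can reach $\Omega$ in at most two steps.*

*Proof.* If $M\xi=m\xi$, then $\xi^\top B\xi=m^2\xi^\top A\xi$. Steps along an orthonormal eigenbasis of $M$ therefore compose to $M$.

For the second claim, let $A'$ be the covariance after a step along $\xi$. Then $\xi^\top(A'-B)\xi=0$ and $Q_\xi(A'-B)\xi=Q_\xi(\lambda A\xi-B\xi)$. The last vector is a positive multiple of the spherical gradient of
$$\sqrt{\xi^\top A\xi}-\sqrt{\xi^\top B\xi}.$$
Whenever it is nonzero, $A'-B$ is indefinite.

It remains to treat the case where this function is a constant $c$, necessarily nonzero. Then $2c\sqrt{\xi^\top B\xi}=\xi^\top E\xi-c^2$ on the sphere. On each great circle, both $\sqrt{\xi^\top B\xi}$ and its square are thus trigonometric polynomials with frequencies $0$ and $2$ only, which forces them to be constant. So $A$ and $B$ are scalar. One arbitrary step makes $A$ non-scalar, and the previous case applies. ∎

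We now construct small steps of either sign. Let $G_*\in\Omega$, and let $\xi_*$ be a unit vector with $\xi_*^\top E_*\xi_*=0$ and $E_*\xi_*\ne0$. The implicit function theorem gives a smooth unit vector $\xi(G,h)$ near $(G_*,0)$ such that
$$\xi^\top(e^{2h}A-B)\xi=0,\qquad \xi(G_*,0)=\xi_*. \tag{2}$$
By (1), the step along $\xi(G,h)$ is exactly $G\mapsto e^{hP_\xi}G$.

Choose a smooth cutoff $\chi$ with small compact support and $\chi(G_*)=1$, and set $h=s\chi(G)$. For small $|s|$, this defines a smooth map $\Psi_s$ that at each state is either one step or the identity. Moreover,
$$\Psi_s(G)=G+sV(G)+O(s^2),\qquad V(G)=\chi(G)P_{\xi(G,0)}G .$$
Let $\mathcal F$ be the family of all these vector fields, and let $\mathcal G$ be the group generated by their flows.

We use the orbit theorem [13]: each orbit of $\mathcal G$ is a connected immersed submanifold, whose tangent space at $G$ is spanned by the vectors $(g_*V)(G)$ with $g\in\mathcal G$ and $V\in\mathcal F$.

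**Lemma 4.** *Let $G$ and $G'$ lie in one orbit. Let $\psi$ be a smooth map from $\Omega$ to a manifold, and suppose that its restriction to this orbit is a submersion at $G'$. Then finitely many steps lead from $G$ to a state $G''$ with $\psi(G'')=\psi(G')$.*

*Proof.* Write $G'=g(G)$. By the orbit theorem, we can choose $g_j$ and $V_j$ so that
$$F(t)=(g_1e^{t_1V_1}g_1^{-1})\circ\cdots\circ(g_le^{t_lV_l}g_l^{-1})\circ g\,(G)$$
makes $\psi\circ F$ a local diffeomorphism at $t=0$.

This expression is a finite composition of flows $e^{\tau V}$. Replace each of them by $(\Psi_{\tau/m})^m$, and call the result $F_m(t)$. Each $F_m$ is continuous, and its values are reachable from $G$. By the convergence of Euler's method, $F_m\to F$ uniformly on a small closed ball. Thus $(\psi\circ F)^{-1}\circ\psi\circ F_m$ tends uniformly to the identity on that ball. For large $m$ it has a zero, by Brouwer's theorem. ∎

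**Lemma 5.** *If $B$ is not scalar, then $\Omega$ is a single orbit. If $B$ is scalar, then every orbit contains a submanifold of the form $G\cdot SO(d)$.*

*Proof.* Represent a tangent vector $\dot G$ by $Z=\dot GG^{-1}$. A quadratic form that vanishes on the null cone of an indefinite form $E$ is a multiple of $E$ [6]. The vectors with $E\xi\ne0$ are dense in that cone. Hence the values of $\mathcal F$ at $G$ span
$$\mathcal H=\{S:S=S^\top,\ \operatorname{tr}(ES)=0\}.$$
Along $S$, the derivative of $\operatorname{tr}E$ is $2\operatorname{tr}(AS)$. This does not vanish on all of $\mathcal H$, because $A$ is definite and $E$ is indefinite. So every orbit meets $\Omega'=\{G\in\Omega:\operatorname{tr}E\ne0\}$.

Put $\mathcal H'=\{Z:\operatorname{tr}(EZ)=0\}$, which is the direct sum of $\mathcal H$ and the skew-symmetric matrices. Let $Z_1,Z_2$ be smooth sections of $\mathcal H'$, and let $\partial_i$ denote differentiation along $Z_iG$. Their Lie bracket is represented by
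$$Z_{12}=[Z_2,Z_1]+\partial_1Z_2-\partial_2Z_1,$$
where $[\cdot,\cdot]$ is the matrix commutator. Differentiating $\operatorname{tr}(EZ_j)=0$ and using $\partial_iE=Z_iA+AZ_i^\top$ gives
$$\operatorname{tr}\big(E(\partial_1Z_2-\partial_2Z_1)\big)=-\operatorname{tr}(A[Z_2,Z_1]).$$
Therefore
$$\operatorname{tr}(EZ_{12})=\operatorname{tr}(B[Z_1,Z_2]). \tag{3}$$

Work on $\Omega'$, where $I\notin\mathcal H'$. For sections of $\mathcal H$, the right side of (3) vanishes, and the skew-symmetric part of $Z_{12}$ is $[Z_2,Z_1]$. Every symmetric matrix differs from an element of $\mathcal H$ by a scalar matrix, so these commutators span all skew-symmetric matrices. Brackets of fields tangent to an orbit are tangent to it. Hence $\mathcal H'$ is tangent to the orbits throughout $\Omega'$.

Suppose that $B$ is not scalar. Every matrix differs from an element of $\mathcal H'$ by a scalar matrix, so (3) is nonzero for some sections of $\mathcal H'$. Every orbit thus has dimension $d^2$ and is open. Since $\Omega$ is connected, there is only one orbit.

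Suppose that $B$ is scalar. For skew-symmetric $W$ we have $\operatorname{tr}(EGWG^{-1})=0$, so the field $G\mapsto GW$ is tangent to every orbit in $\Omega'$. Its integral curves $Ge^{tW}$ remain in $\Omega'$, and hence each remains in one orbit. These curves cover $G\cdot SO(d)$. ∎

**Proof of Theorem 2.** Enter $\Omega$ by Lemma 3. For (b), apply Lemmas 4 and 5 with $\psi=\mathrm{id}$.

For (a), Lemma 5 shows that the orbit contains some $G\cdot SO(d)$. Lemma 4 with $\psi=\Pi$ then gives a reachable state $G''$ with $\Pi(G'')=LA_0^{1/2}$, and Lemma 3 leads from there to the output $L$. Conversely, every output has positive determinant, by (1). ∎

**Proof of Corollary 1.** By Theorem 2(b), any two covariances with $A-B$ indefinite can be reached from each other. So $\Phi$ is constant on this set and on its closure. The closure consists of all $A$ with $A-B$ not definite, and it contains $B$. For scalar $B$, the relative entropy never increases; see (7) below. ∎

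### A.3 Proof of Theorem 3

Write $H=\Pi(G)$, $\rho=\|G-H\|$ and $G=NH$, where $N=M^{-1}$. Since $M$ is the OTM, $H$ is a nearest point of $\mathcal M$ to $G$, and $\rho$ is the Wasserstein distance to the target. Also,
$$\|\phi^{(K)}-\phi^*\|_{L^2(p_X)}=\|G_K-H_0\|\le\rho_K+\|H_K-H_0\|. \tag{4}$$

**Lemma 6.** *Let $\sigma=1$ and $\rho\le1/4$. For a step along $\xi$, put $w=\big|\sqrt{\xi^\top A\xi}-\sqrt{\xi^\top B\xi}\big|$. The new state satisfies*
$$\rho'^2\le\rho^2-w^2+2w\rho^2,\qquad \|H'-H\|\le16w\rho. \tag{5}$$

*Proof.* Let $u=G^\top\xi$ and $v=H^\top\xi$. Then $w\le\|u-v\|\le\rho$, $\|v\|\ge1$ and $\|u\|\ge3/4$, so $|\lambda-1|\le2w$. Expanding the squares gives $\|\lambda u-v\|^2=\lambda(\|u-v\|^2-w^2)$. Hence
$$\rho'^2\le\|G'-H\|^2=\rho^2-w^2+(\lambda-1)(\|u-v\|^2-w^2),$$
which proves the first inequality.

Next write $G'=\widetilde NH+R$, where $\widetilde N=N+(\lambda-1)P_\xi$ and $R=(\lambda-1)P_\xi(G-H)$. Then $\|R\|\le2w\rho$. Since $N-I=(G-H)H^{-1}$ has operator norm at most $\rho$, we have $\widetilde N\succeq(1-3\rho)I\succeq I/4$. Because $HH^\top=H'H'^\top$,
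$$\|\widetilde NH-H'\|^2-\|\widetilde NH-H\|^2=\langle\widetilde N(H-H'),\,H-H'\rangle. \tag{6}$$
It follows that
$$0\ge\|G'-H'\|^2-\|G'-H\|^2\ge\tfrac14\|H-H'\|^2-2\|R\|\,\|H-H'\|,$$
which proves the second inequality. ∎

**Proof of Theorem 3(a).** Rescale so that $\sigma=1$. By (5), $\rho'^2\le\rho^2-w^2/2+2\rho^4$. If $K\le1/(8\varepsilon^2)$, induction gives $\rho_k^2\le2\varepsilon^2$ for $k\le K$, and summation gives $\sum_{k<K}w_k^2\le4\varepsilon^2$.

If $B=I$, let $\Phi(A)=\operatorname{tr}A-\log\det A-d$, which is twice the relative entropy. With $s=\xi^\top A\xi$, formula (1) gives
$$\Phi(A)-\Phi(A')=s-1-\log s\ge(\sqrt s-1)^2=w^2. \tag{7}$$
Comparing eigenvalues gives $\rho^2\le\Phi(A)$ for all $A$, and $\Phi(A_0)\le3\varepsilon^2$ because $\varepsilon\le1/8$. Thus $\rho_k^2\le3\varepsilon^2$ and $\sum w_k^2\le3\varepsilon^2$, with no restriction on $K$.

In both cases $\rho_k\le1/4$, and the Cauchy–Schwarz inequality yields $\sum_{k<K}16w_k\rho_k\le48\varepsilon^2\sqrt K$. Now apply (4) and (5). ∎

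For the lower bounds, choose a plane spanned by two eigenvectors of $B$, with distinct eigenvalues if $B$ is not scalar. We perturb $B$ only in this plane and use only directions in it. After rescaling, we may therefore assume that $d=2$ and $\det B=1$.

Let $J$ be the rotation by $\pi/2$. We use the coordinates $(\rho,Z,\vartheta)$ given by
$$N=I+\rho Z,\qquad H=B^{1/2}e^{\vartheta J},\qquad Z\in\mathcal S=\{Z=Z^\top:\operatorname{tr}(ZBZ)=1\}.$$

**Lemma 7 (one lap).** *There are a point $Z_*\in\mathcal S$, local coordinates around it, and constants $I_1\ge0$ and $I_2\ne0$ with the following property. Suppose that $\rho+1/m$ is small and that $Z$ is within $1/m$ of $Z_*$ in these coordinates. Then some sequence of $8m$ steps ends with $Z$ again within $1/m$ of $Z_*$, and produces the changes*
$$\Delta\log\rho=I_1\rho+O(\rho^2+1/m),\qquad \Delta\vartheta=\rho^2\big(I_2+O(\rho+1/m)\big). \tag{8}$$
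*Moreover, $I_1>0$ exactly when $B$ is not scalar.*

*Proof.* Fix $\xi$, write $P=P_\xi$, and differentiate the curve $h\mapsto e^{hP}G$. Since $HJH^{-1}=BJ$, we get $\dot N+\dot\vartheta NBJ=PN$. Take the inner product with $J$ to find $\dot\vartheta$. Then differentiate $\rho^2=\operatorname{tr}((N-I)B(N-I))$, using $BJB=J$. The result is
$$
\dot\vartheta=\rho\,\frac{\operatorname{tr}(J^\top PZ)}{\operatorname{tr}(NB)},\qquad
\dot\rho=\xi^\top NBZ\xi=\frac{\xi^\top E\xi}{2\rho}+\frac\rho2\,\xi^\top ZBZ\xi,\qquad
\rho\dot Z=PN-\dot\vartheta NBJ-\dot\rho Z. \tag{9}
$$
Here $E=\rho(ZB+BZ)+\rho^2ZBZ$.

The map $Z\mapsto ZB+BZ$ is a bijection of the symmetric matrices. So we can choose $Z_*$ such that $Z_*B+BZ_*$ is indefinite, has nonzero trace, and does not commute with $B$ unless $B$ is scalar. For $Z$ near $Z_*$, the form $ZB+BZ$ has two null lines, which are distinct and not orthogonal. Their projections $P_1(Z),P_2(Z)$ form a basis of $T_Z\mathcal S$, and $[P_1,P_2]\ne0$.

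Put $h=\rho s$ in the equation of (2), with $\rho$ taken at the start of the step, and divide by $\rho$. The resulting equation is smooth up to $\rho=0$, where it reads $\xi^\top(2sB+ZB+BZ)\xi=0$. It thus has two smooth solutions $\xi_i(\rho,Z,s)$, one near each null line. Each gives a step for all small $s$ of either sign.

In the variable $s$, the equations (9) for the increments of $\log\rho$, of $Z$, and of $\vartheta$ divided by the initial $\rho^2$ are also smooth up to $\rho=0$. At $s=0$ we have $\xi_i^\top E\xi_i=0$. Taylor's formula therefore gives, uniformly for one step,
$$
\begin{aligned}
\Delta Z&=sP_i+O(|s|\rho+s^2),\\
\Delta\log\rho&=s\rho\,\omega_1(P_i)+O(|s|\rho^2+s^2),\\
\Delta\vartheta&=\rho^2\{s\,\omega_2(P_i)+O(|s|\rho+s^2)\},
\end{aligned} \tag{10}
$$
where $\omega_1(S)=\frac12\operatorname{tr}(ZBZS)$ and $\omega_2(S)=\operatorname{tr}(J^\top SZ)/\operatorname{tr}B$ are one-forms on $\mathcal S$. Their exterior derivatives are
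$$d\omega_1(S,T)=\tfrac12\operatorname{tr}([B,Z][T,S]),\qquad d\omega_2(S,T)=\operatorname{tr}(J^\top[T,S])/\operatorname{tr}B .$$
Both commutators are multiples of $J$. Hence $d\omega_2\ne0$ at $Z_*$. The form $d\omega_1$ is nonzero at $Z_*$ if $B$ is not scalar, and vanishes identically if $B$ is scalar.

Two transverse line fields on a surface are locally the coordinate lines of a chart $(z_1,z_2)$. Rescaling $s$ by smooth nonvanishing functions of $Z$, we may replace $P_i$ by $\partial/\partial z_i$ in (10). Fix a small coordinate square with a corner at $Z_*$, and let $I_j$ be the integral of $\omega_j$ around it. By Stokes' theorem, $I_1$ and $I_2$ have the stated properties for a suitable orientation.

Divide each side of the square into $m$ equal parts. To move to the next mesh point, take one step of each type, with $s$ equal to the required change in $z_1$ and in $z_2$, respectively. If $Z$ is within $1/m$ of the current mesh point, both values of $s$ are $O(1/m)$. By (10), we miss the next mesh point by $O((\rho+1/m)/m)$, which is less than $1/m$.

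By induction, this holds around the whole square, while $\rho$ changes by a factor $1+O(\rho+1/m)$. The sums of the terms $s\,\omega_j(\partial/\partial z_i)$ equal $I_j+O(\rho+1/m)$. Summing (10) gives (8). ∎

**Proof of Theorem 3(b).** The upper bounds follow from (a) and from the boundedness of $\mathcal M$.

For the lower bounds, start at $(\rho,Z,\vartheta)=(\varepsilon,Z_*,0)$. By Lemma 3, we can finish at any time in two steps without changing $H$. The resulting exact output has error
$$\|B^{1/2}(e^{\vartheta J}-I)\|=2\sqrt{\operatorname{tr}B}\,|\sin(\vartheta/2)| .$$

First run $q\ge1$ laps with $m=C_1q$. Take the integer $C_1$ large, and require $q(I_1\varepsilon+\varepsilon^2)\le c_1$ with $c_1$ small. By (8) and induction, $\rho$ stays in $[\varepsilon/2,2\varepsilon]$. Each lap changes $\vartheta$ by an amount of order $\varepsilon^2$, always with the sign of $I_2$. Hence $|\vartheta|\asymp q\varepsilon^2$ and $|\vartheta|\le1$. The construction uses $8C_1q^2+2$ steps. Taking $q$ as large as allowed gives
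$$\mathcal E(\varepsilon,K)\ge c\,\varepsilon^2\min\big\{\sqrt K,\ (I_1\varepsilon+\varepsilon^2)^{-1}\big\},$$
which proves the first two cases.

For the third case we have $I_1>0$. Run laps with $m=\lceil C_2/\rho\rceil$, where $C_2$ is large. By (8), there is $\rho_*>0$ such that, while $\rho\le2\rho_*$, each lap increases $\log\rho$ by an amount between $I_1\rho/2$ and $2I_1\rho$. Since $m$ does not increase, the laps can be concatenated.

Doubling $\rho$ takes $O(1/\rho)$ laps of $O(1/\rho)$ steps each. Summing over the doublings, we reach $\rho\in[\rho_*,2\rho_*]$ in $O(\varepsilon^{-2})$ steps. One more lap moves $H$ by at least $c\rho_*^2$. By the triangle inequality, finishing either just before or just after this lap gives an error of at least $c\rho_*^2/2$, which does not depend on $\varepsilon$. ∎

### A.4 Proof of Theorem 4

Rescale so that $\sigma=1$. The pooled covariance is $\Sigma=(A+B)/2$, and the SAVE matrix of [11] is a positive multiple of $(\Sigma^{-1/2}E\Sigma^{-1/2})^2$. The selected direction therefore maximizes $|\xi^\top E\xi|/\xi^\top\Sigma\xi$, or equivalently $|\log\lambda|$.

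For this direction, put $\mu=\max(\lambda,1/\lambda)$. Then $\mu^{-2}B\preceq A\preceq\mu^2B$. By the formula $N=B^{-1/2}(B^{1/2}AB^{1/2})^{1/2}B^{-1/2}$ [7] and the operator monotonicity of the square root, $\mu^{-1}I\preceq N\preceq\mu I$. When $\rho\le1/4$, the bounds on $\|u\|$ and $\|v\|$ in Lemma 6 give $\mu-1\le2w$. Thus
$$\rho\le(\mu-1)\sqrt r\le2\sqrt r\,w .$$
If $\rho\le1/(8\sqrt r)$, it follows that $2\rho^2\le w/2$. Then (5) yields
$$\rho'^2\le\rho^2-\frac{w^2}2\le\Big(1-\frac1{8r}\Big)\rho^2 .$$
Induction proves the rate and gives $\sum w_k^2\le2\varepsilon^2$. Hence
$$\sum_k\|H_{k+1}-H_k\|\le32\sqrt r\sum_kw_k^2\le64\sqrt r\,\varepsilon^2 .$$
So $H_k$ converges in $\mathcal M$, and (4) gives the error bound.

For sharpness, let $b,\tau>0$ be small, and take
$$B=\begin{pmatrix}1&b\\b&1\end{pmatrix},\qquad A_0=B+\tau Be_1e_1^\top B .$$
Then $\varepsilon\asymp\tau$, and by the Cauchy–Schwarz inequality the first direction is $e_1$. The first step is $T=\operatorname{diag}((1+\tau)^{-1/2},1)$, which gives
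$$A_1-B=\begin{pmatrix}0&b(\sqrt{1+\tau}-1)\\ b(\sqrt{1+\tau}-1)&\tau b^2\end{pmatrix}.$$
Thus $\rho_1=O(b\tau)$. Expanding $M_1A_1M_1=B$ shows that the OTM $M_1$ from this state has off-diagonal entry $-\frac{b\tau}4(1+O(b+\tau))$.

Applying the error bound to the remaining steps gives $\phi^{(\infty)}=M_1T+O(b^2\tau^2)$. The two off-diagonal entries of $\phi^{(\infty)}$ therefore differ by $\frac{b\tau^2}8(1+O(b+\tau))$, whereas $\phi^*$ is symmetric. Fixing a small $b$ and letting $\tau\to0$ completes the proof. ∎
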